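\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\diam}{diam}
\newcommand{\cF}{\mathcal F}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}

\begin{document}
\title{Upper bounds for the \texorpdfstring{$L^q$}{Lq} empirical process via self-normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp upper bound for the $L^q$ empirical process of a sub-Gaussian class, due to Al-Ghattas, Chen and Sanz-Alonso for $q\ge2$ and to Shang for $1\le q\le 2$. One argument covers all $1\le q<\infty$. An elementary self-normalized inequality shows that the process, multiplied by the indicator of a single likely event, has sub-Gaussian increments. The ordinary generic chaining bound then applies.
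\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_N$ be independent random elements with common law $\mu$, and fix $1\le q<\infty$. Consider a class $\cF$ of real measurable functions that contains $0$ and carries a metric $d$. We say that $\cF$ has \emph{sub-Gaussian increments} if, for an absolute constant $C_1$,
\begin{equation}\label{eq:subgaussian}
\bP\big(|f(X)-g(X)|\ge x\big)\le C_1\exp\big(-x^2/d(f,g)^2\big)\qquad\text{for all distinct }f,g\in\cF\text{ and }x>0.
\end{equation}
Write $Ph=\bE h(X)$ and $P_Nh=\frac1N\sum_{i=1}^Nh(X_i)$. The subject of this note is the $L^q$ empirical process $f\mapsto (P_N-P)|f|^q$.

Its supremum has so far been bounded by different methods in different ranges of $q$. The quadratic case was developed in \cite{MPT07,Bed14,Dir15,Men16}. For $q\ge2$, Al-Ghattas, Chen and Sanz-Alonso \cite{ACS25} obtained the sharp bound through symmetrization and Mendelson's structure theory of coordinate projections \cite{Men16}; see \cite{CS26} for products of several classes. Abdalla and Vershynin \cite{AV26} found a simpler proof in this range, which combines a matrix deviation inequality for $\ell_p$ norms with a chaining argument. Shang \cite{Sha25} settled the range $1\le q\le2$. That proof starts from a Bernstein inequality for sub-Weibull variables, cuts each chain at the level $2^n\approx N$, estimates the two pieces differently, and solves an inequality in which the supremum appears on both sides. All these arguments have to work around the fact that the increments of the process need not be sub-Gaussian when $q>1$. This suggests a question.

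\begin{framed}
\centering
Does ordinary sub-Gaussian chaining suffice, for every $q\ge1$ at once?
\end{framed}

We show that it does. An increasing sequence $(T_n)_{n\ge0}$ of subsets of $\cF$ with dense union is \emph{admissible} if $|T_0|=1$ and $|T_n|\le2^{2^n}$. Talagrand's functional \cite{Tal21} and the diameter of the class are
\[
\gamma_2(\cF)=\inf_{(T_n)\text{ admissible}}\ \sup_{f\in\cF}\ \sum_{n\ge0}2^{n/2}d(f,T_n),\qquad \diam(\cF)=\sup_{f,g\in\cF}d(f,g).
\]
As usual, a supremum of random variables is the lattice supremum, that is, the least random variable dominating each of them almost surely. For countable classes and for separable processes it is the pointwise supremum. The following statement is \cite[Theorem 1]{Sha25}. We prove it in Section~\ref{sec:proof}.

\begin{Theorem}\label{theo:main}
Let $1\le q<\infty$, and let $\cF\ni0$ have sub-Gaussian increments. There is a constant $C_2$, depending only on $q$, such that for every $u\ge1$, with probability at least $1-e^{-u}$,
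\begin{equation}\label{eq:main}
\begin{aligned}
\sup_{f\in\cF}\big|(P_N-P)|f|^q\big|\le C_2\bigg(&\frac{\gamma_2(\cF)^q}{N^{\min\{1,q/2\}}}+\diam(\cF)^{q-1}\frac{\gamma_2(\cF)}{\sqrt N}\\
&+\diam(\cF)^q\Big(\sqrt{\frac uN}+\frac{u^{q/2}}{N^{\min\{1,q/2\}}}\Big)\bigg).
\end{aligned}
\end{equation}
\end{Theorem}

The idea is as follows. The increment $|f|^q-|g|^q$ is bounded by the sub-Gaussian function $|f-g|$ times the weight $w=q\max\{|f|,|g|\}^{q-1}$. A second-order Taylor expansion shows that its centered empirical mean has a Gaussian tail, \emph{at every deviation level}, on the event that $P_Nw^2$ is bounded (Lemma~\ref{lemma:self}). To bound all the weights simultaneously, we need only a crude upper estimate for the empirical $L^p$ norm on $\cF$, where $p=\max\{2,2q-2\}$. This is easy, because a norm obeys the triangle inequality. The phase transition at $q=2$ enters only through this choice of $p$. The proof needs no symmetrization, sub-Weibull concentration or matrix deviation inequality, and it does not split the chain into regimes.

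Several ingredients come from earlier work. Controlling the process through a uniform bound on empirical norms is the strategy of \cite{Men16,ACS25}, and our estimate \eqref{eq:G} is a form of \cite[Theorem 4.5]{ACS25}. Passing to a modified process with sub-Gaussian increments is the principle behind the matrix deviation inequality \cite{LMPV17}. Subtracting a sum of squares in the exponent is the classical device of self-normalization \cite{PKL04,BT08}. Our contribution is the observation that normalizing by the weight alone, rather than by the whole increment, reduces Theorem~\ref{theo:main} to sub-Gaussian chaining.

\section{Applications}

We record two known consequences of Theorem~\ref{theo:main}. Neither is used in its proof. Throughout, $a\lesssim_q b$ means $a\le C(q)b$, where $C(q)$ denotes a constant depending only on $q$.

\subsection{Moment bounds}

Let $S$ and $B(u)$ be the left and right sides of \eqref{eq:main}. For $q\le2$, the next bound is the moment estimate in \cite[Theorem 2]{Sha25}.

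\begin{Corollary}
For every $r\ge1$, we have $(\bE S^r)^{1/r}\lesssim_q B(r)$.
\end{Corollary}
\begin{proof}
For integers $k\ge1$ we have $B(kr)\le k^qB(r)$, so $\bP(S>k^qB(r))\le e^{-kr}$. Hence
\[
\bE S^r\le B(r)^r\sum_{k\ge0}\big((k+1)^qe^{-k}\big)^r\le B(r)^r\Big(\sum_{k\ge0}(k+1)^qe^{-k}\Big)^r.\qedhere
\]
\end{proof}

\subsection{Restricted Isomorphic Property}

The theorem also compares empirical and population norms on a cone; see \cite[Section 2.1]{Sha25} for classes of linear functionals.

\begin{Corollary}
Suppose in addition that $P|f|^q=1$ for all nonzero $f\in\cF$, and that $N$ is so large that $B(u)\le\varepsilon<1$. Then, with probability at least $1-e^{-u}$, every scalar multiple $h$ of an element of $\cF$ satisfies
\[
(1-\varepsilon)P|h|^q\le P_N|h|^q\le(1+\varepsilon)P|h|^q.
\]
\end{Corollary}
\begin{proof}
Theorem~\ref{theo:main} gives these inequalities on $\cF$, and they are homogeneous in $h$.
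\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{sec:proof}

\subsection{Notation and Preliminaries}\label{sec:prelim}

We may assume $0<\diam(\cF)<\infty$ and $\gamma_2(\cF)<\infty$. Integrating the tail \eqref{eq:subgaussian} gives
\[
\bE\exp\Big(\frac{(f-g)^2(X)}{(1+C_1)d(f,g)^2}\Big)\le1+\int_0^\infty e^x\,C_1e^{-(1+C_1)x}\,dx=2.
\]
We multiply $d$ by $\sqrt{1+C_1}$, which affects only $C_2$. We then divide both the functions and the metric by the diameter, which is allowed because \eqref{eq:main} is homogeneous. From now on, therefore,
\begin{equation}\label{eq:normal}
\diam(\cF)=1\qquad\text{and}\qquad \bE\exp\Big(\frac{(f-g)^2(X)}{d(f,g)^2}\Big)\le2\quad\text{for all distinct }f,g\in\cF.
\end{equation}
Taking $g=0$ shows that $\bE e^{f(X)^2}\le2$ for every $f\in\cF$. We abbreviate $\gamma=\gamma_2(\cF)$ and use the convention $0^0=1$.

\subsection{Generic Chaining}

We use only the standard bound for sub-Gaussian processes \cite{Tal21,Dir15}. We include its proof to show that the hypothesis is needed only for $t\ge v$.

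\begin{Lemma}\label{lemma:chaining}
Let $K>0$ and $v\ge1$. Let $(Z_f)_{f\in\cF}$ be a real process with $Z_0=0$ and
\[
\bP\big(|Z_f-Z_g|>K\,d(f,g)\sqrt t\,\big)\le2e^{-t}\qquad\text{for all }f,g\in\cF\text{ and }t\ge v.
\]
Then $\sup_{f\in\cF}|Z_f|\le10K(\gamma+\sqrt v)$ with probability at least $1-\frac12e^{-v}$.
\end{Lemma}
\begin{proof}
Choose an admissible sequence with $\sum_n2^{n/2}d(f,T_n)\le2\gamma$ for all $f$, and the integer $\ell\ge0$ with $v\le2^\ell<2v$. Set $\pi_\ell f=0$, and for $n>\ell$ let $\pi_nf$ be a point of $T_n$ nearest to $f$. For each $n>\ell$ there are at most $2^{2^{n+1}}$ pairs $(\pi_nf,\pi_{n-1}f)$. Apply the hypothesis to each of them with $t=2^{n+2}$. The union of the exceptional events has probability at most
\[
\sum_{n>\ell}2^{2^{n+1}}\cdot2e^{-2^{n+2}}\le\sum_{n>\ell}2e^{-2^{n+1}}\le4e^{-4v}\le\tfrac12e^{-v}.
\]
The first link of each chain has length at most $1$, and the later ones have length at most $d(f,T_n)+d(f,T_{n-1})$. So, outside this union, for all $f$ and all $m>\ell$,
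\[
|Z_{\pi_mf}|\le2K\sum_{n>\ell}2^{n/2}d(\pi_nf,\pi_{n-1}f)\le2K\big(2\sqrt v+2(1+\sqrt2)\gamma\big)\le10K(\gamma+\sqrt v).
\]
Since $d(f,\pi_mf)\to0$, the hypothesis gives $Z_{\pi_mf}\to Z_f$ in probability, and the bound passes to $Z_f$ almost surely.
\end{proof}

\subsection{Stochastic Argument}

We need two tail bounds, neither of which involves the class $\cF$. In both, a subscript $i=1,\dots,N$ denotes independent copies. The first is the key step. Its three variables may depend on each other in any way.

\begin{Lemma}\label{lemma:self}
Let $L>0$, and let $(Y,W,H)$ be a random vector with $|Y|\le |WH|$ and $\bE\big[W^2e^{H^2/2}\big]\le L^2$. Then, for every $t>0$,
\[
\bP\bigg(\Big|\frac1N\sum_{i=1}^NY_i-\bE Y\Big|>3L\sqrt{\frac tN}\quad\text{and}\quad\frac1N\sum_{i=1}^NW_i^2\le L^2\bigg)\le2e^{-t}.
\]
\end{Lemma}
\begin{proof}
For $x\in\bR$ and $a\ge0$,
\[
e^{x-a}\le1+x+\tfrac12x^2e^{\max\{x-a,\,0\}}.
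\]
Indeed, for $x\le0$ use $e^x\le1+x+\frac12x^2$, and for $x\ge0$ multiply $e^x\le1+x+\frac12x^2e^x$ by $e^{-a}\le1$.

Take $x=\lambda Y$ and $a=\lambda^2W^2$, where $\lambda\in\bR$. Then
\[
x-a\le|\lambda W||H|-\lambda^2W^2\le\tfrac14H^2\qquad\text{and}\qquad\tfrac12x^2\le\tfrac12\lambda^2W^2H^2\le\lambda^2W^2e^{H^2/4}.
\]
Consequently,
\[
\bE e^{\lambda Y-\lambda^2W^2}\le1+\lambda\bE Y+\lambda^2L^2\le e^{\lambda\bE Y+\lambda^2L^2}.
\]
Now let $\lambda=\pm L^{-1}\sqrt{t/N}$. By independence, $\exp\big(\lambda\sum_i(Y_i-\bE Y)-\lambda^2\sum_iW_i^2\big)$ has mean at most $e^t$. On the event in the statement, it exceeds $e^{3t-t}$ for one of the two signs. Markov's inequality finishes the proof.
\end{proof}

The second is a familiar estimate for the $\ell_p$ norm of a vector with independent sub-Gaussian coordinates.

\begin{Lemma}\label{lemma:norm}
If $\bE e^{H^2}\le2$, $p\ge2$ and $t\ge N^{2/p}$, then
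\[
\bP\bigg(\Big(\sum_{i=1}^N|H_i|^p\Big)^{1/p}>\sqrt{2pt}\bigg)\le e^{-t}.
\]
\end{Lemma}
\begin{proof}
Put $y=H^2/(2pt)$ and $\xi=2t\min\{y,y^{p/2}\}$. The event in question is $\sum_iy_i^{p/2}>1$. It implies $\sum_i\xi_i>2t$, since either some $y_i>1$, or every minimum equals $y_i^{p/2}$. Using $\xi\le 2ty\le H^2/2$ and $|H|^p\le(p/e)^{p/2}e^{H^2/2}$, we obtain
\[
\bE e^\xi-1\le\bE\,\xi e^\xi\le2t\,\bE\big[y^{p/2}e^{H^2/2}\big]\le\frac{4t}{(2et)^{p/2}}\le\frac tN.
\]
Thus $\bE\exp(\sum_i\xi_i)\le e^t$, and Markov's inequality applies.
\end{proof}

\subsection{Combining the estimates}

Fix $u\ge1$ and set
\[
p=\max\{2,2q-2\},\qquad s=\gamma+\sqrt u,\qquad R=1+sN^{-1/p}.
\]

\paragraph{The good event.}
Consider the process $f\mapsto(\sum_i|f(X_i)|^p)^{1/p}$. By the triangle inequality in $\ell_p$, \eqref{eq:normal} and Lemma~\ref{lemma:norm}, it satisfies the hypothesis of Lemma~\ref{lemma:chaining} with $K=\sqrt{2p}$ and $v=u+N^{2/p}$. Hence there is an event $G$ of probability at least $1-\frac12e^{-u}$ on which
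\begin{equation}\label{eq:G}
\sup_{f\in\cF}\big(P_N|f|^p\big)^{1/p}\le10\sqrt{2p}\,R.
\end{equation}

\paragraph{Increments on the good event.}
For distinct $f,g\in\cF$, let
\[
Y=\frac{|f(X)|^q-|g(X)|^q}{d(f,g)},\qquad W=q\max\{|f(X)|,|g(X)|\}^{q-1},\qquad H=\frac{f(X)-g(X)}{d(f,g)}.
\]
The mean value theorem gives $|Y|\le|WH|$. By Cauchy--Schwarz and \eqref{eq:normal},
\[
\bE\big[W^2e^{H^2/2}\big]\le(2\,\bE W^4)^{1/2}\lesssim_q1.
\]
Since $2q-2\le p$, Jensen's inequality and \eqref{eq:G} show that, on $G$,
\[
\frac1N\sum_{i=1}^NW_i^2\le q^2\big(P_N|f|^{2q-2}+P_N|g|^{2q-2}\big)\lesssim_qR^{2q-2}.
\]
As $R\ge1$, both quantities are at most $L^2$ for $L=C(q)R^{q-1}$, a number that does not depend on $f$ or $g$. By Lemma~\ref{lemma:self}, the process
\[
Z_f=\mathbf 1_G\cdot(P_N-P)|f|^q
\]
therefore satisfies $\bP\big(|Z_f-Z_g|>3L\,d(f,g)\sqrt{t/N}\big)\le2e^{-t}$ for all $t>0$. Note that we intersect with $G$ and do not condition on it, so the sample remains independent.

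\paragraph{Conclusion.}
Apply Lemma~\ref{lemma:chaining} to $(Z_f)$ with $K=3L/\sqrt N$ and $v=u$, and intersect the resulting event with $G$. With probability at least $1-e^{-u}$,
\[
\sup_{f\in\cF}\big|(P_N-P)|f|^q\big|\le\frac{30Ls}{\sqrt N}\lesssim_q\frac s{\sqrt N}+\frac{s^q}{N^{1/2+(q-1)/p}}.
\]
Finally, $\frac12+\frac{q-1}p=\min\{1,\frac q2\}$ and $s^q\lesssim_q\gamma^q+u^{q/2}$. This is \eqref{eq:main} with $\diam(\cF)=1$, and Theorem~\ref{theo:main} is proved.\qed

\begin{Remark}
The same proof bounds $(P_N-P)\varphi(f)$ for any $\varphi:\bR\to\bR$ with $\varphi(0)=0$ and $|\varphi(a)-\varphi(b)|\le q\max\{|a|,|b|\}^{q-1}|a-b|$. This includes $\varphi(x)=x^q$ for integer $q$, the case needed for simple random tensors in \cite{ACS25,AV26}.
\end{Remark}

\begin{Remark}
Shang \cite[Remark 2]{Sha25} raises the question of replacing the sub-Gaussian diameter in the factor $\diam(\cF)^{q-1}$ by the $L^q$ diameter. For $1\le q<2$ the argument above does this. Put $\rho=\sup_{f\in\cF}\|f\|_{L^q}$ and $\delta=(\gamma_2(\cF)+\diam(\cF)\sqrt u)/\sqrt N$. We claim that, with probability at least $1-e^{-u}$,
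\begin{equation}\label{eq:radius}
\sup_{f\in\cF}\big|(P_N-P)|f|^q\big|\lesssim_q(\rho+\delta)^{q-1}\delta.
\end{equation}
For $q=1$ this is Theorem~\ref{theo:main}. For $1<q<2$, normalize as in \eqref{eq:normal} and let $r=\max\{1,2q-2\}<q$. Since $2-r=\min\{1,2(2-q)\}$, iterating $q\mapsto r$ reaches $1$ in finitely many steps, so by induction we may assume \eqref{eq:radius} for the exponent $r$. Used with $u+1$ in place of $u$, it gives an event $G$ of probability at least $1-\frac12e^{-u}$ on which $\sup_f(P_N|f|^r)^{1/r}\lesssim_q\rho+\delta$.

Now replace $(W,H)$ by $(W/\theta,\theta H)$, where $\theta^2=2(2-q)/q$. H\"older's inequality with exponents $q/(2q-2)$ and $q/(2-q)$ gives $\bE[W^2e^{H^2/2}]\lesssim_q\rho^{2q-2}$. On $G$ we have $\frac1N\sum_iW_i^2\lesssim_q(\rho+\delta)^{2q-2}$, because $2q-2\le r$. Lemmas~\ref{lemma:self} and~\ref{lemma:chaining} thus apply as before with $L=C(q)(\rho+\delta)^{q-1}$, which yields \eqref{eq:radius}.
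\end{Remark}

\begin{thebibliography}{LMPV17}

\bibitem[ACS25]{ACS25}
O.~Al-Ghattas, J.~Chen and D.~Sanz-Alonso.
Sharp concentration of simple random tensors.
\emph{Information and Inference}, 14, 2025. arXiv:2502.16916.

\bibitem[AV26]{AV26}
P.~Abdalla and R.~Vershynin.
On the dimension-free concentration of simple tensors via matrix deviation.
\emph{Journal of Theoretical Probability}, 39, 2026. arXiv:2506.09333.

\bibitem[Bed14]{Bed14}
W.~Bednorz.
Concentration via chaining method and its applications.
arXiv:1405.0676, 2014.

\bibitem[BT08]{BT08}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18, 2008.

\bibitem[CS26]{CS26}
J.~Chen and D.~Sanz-Alonso.
Sharp concentration of simple random tensors II: asymmetry.
\emph{Information and Inference}, 15, 2026. arXiv:2505.24144.

\bibitem[Dir15]{Dir15}
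S.~Dirksen.
Tail bounds via generic chaining.
\emph{Electronic Journal of Probability}, 20(53), 2015.

\bibitem[LMPV17]{LMPV17}
C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin.
A simple tool for bounding the deviation of random matrices on geometric sets.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169. Springer, 2017.

\bibitem[Men16]{Men16}
S.~Mendelson.
Upper bounds on product and multiplier empirical processes.
\emph{Stochastic Processes and their Applications}, 126, 2016.

\bibitem[MPT07]{MPT07}
S.~Mendelson, A.~Pajor and N.~Tomczak-Jaegermann.
Reconstruction and subgaussian operators in asymptotic geometric analysis.
\emph{Geometric and Functional Analysis}, 17, 2007.

\bibitem[PKL04]{PKL04}
V.~H. de~la Pe\~na, M.~J. Klass and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability}, 32, 2004.

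\bibitem[Sha25]{Sha25}
Z.~Shang.
Upper bounds for the $L^q$ empirical process via generic chaining.
arXiv:2511.06338, 2025.

\bibitem[Tal21]{Tal21}
M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}, second edition. Springer, 2021.

\end{thebibliography}
\end{document}
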